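# Certifying Who Benefits with a Small Randomized Trial and Possibly Biased Real-World Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many of $K$ patient profiles can be declared to benefit from a treatment when a randomized trial is uninformative about each single profile and the available real-world data may be arbitrarily biased. For a 1:1 trial with a bounded outcome and known enrollment probabilities, we give a rule that controls the false discovery proportion in finite samples under any bias. We evaluate power for binary outcomes with effects of order $\epsilon\to0$, under a random-effects model with independent profiles. With $m$ trial patients and $m\epsilon^2=o(K)$, the largest certifiable fraction of profiles is a step function of the trial size. It can jump only where $m\epsilon^2$ is of order $K^{1/2},K^{3/4},K^{5/6},\ldots$, and each height solves a truncated moment problem. Our rule attains every height without knowing the model, except possibly at one value of the error tolerance per step. If the real-world data determine the effects through an unknown function, the first step already matches an oracle. For a fixed list, equal enrollment and baseline risk one half, we also find the exact optimal power at every jump.

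## 1 Introduction

A main purpose of studying the heterogeneity of treatment effect (HTE) is to decide which patients should be treated. A randomized trial (RT) gives unbiased comparisons but has few patients of any one kind. Real-world (RW) sources have many patients of each kind, but their comparisons may be confounded.

Our starting point is the lung cancer study of Yang, Gao, Zeng and Wang (2023). They combine a trial of 319 patients with a registry of about 15,000 to learn who gains from adjuvant chemotherapy. Their elastic method tests the RW data against the trial and pools the two sources if the test is passed. In their fixed-dimensional setting the gain for inference is modest: their simulated confidence intervals are at most about 12% shorter than the trial-only intervals.

Other work suggests that this limitation is intrinsic. External data cannot raise the power of a uniformly most powerful test under strict error control (Kopp-Schneider et al., 2020). Confidence intervals for an average effect cannot adapt to an unknown bias (Chen et al., 2021). A trial can detect bias in subgroups (De Bartolomeis et al., 2024), but without smoothness it cannot verify that the bias is uniformly small (Fawkes et al., 2025).

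Methods that select beneficiaries with error control include those of Reeve et al. (2023) and, with external data for training, Liu et al. (2026). RW data can also serve as side information in multiple testing (Genovese et al., 2006; Lei and Fithian, 2018; Cai et al., 2019). These methods draw their power from trial evidence about the individual units selected. We study the regime in which that evidence vanishes.

We show that RW data of unknown quality can then reduce the required trial size by a polynomial factor. The RW data arrange the profiles into groups. The trial bounds the proportion of non-beneficiaries in each group, without identifying them. We obtain three results.

1. An explicit rule controls the false discovery proportion in finite samples, with no condition on the quality of the RW data (Theorem 1).
2. Under the power model of Section 2.3, the rule is asymptotically optimal among all valid rules, away from the jumps and one exceptional tolerance per step (Theorem 2). The optimal fraction of profiles listed is a staircase with explicit heights, and it can have infinitely many steps (Corollary 1).
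3. For a fixed list, with equal enrollment and baseline risk one half, we obtain the exact optimal power and sample size at each jump (Theorem 3).

Several ingredients are known. The closest work is that of Brennan et al. (2020), who show that non-null effects are easier to count than to identify, and Kline and Walters (2021), who bound the share of discriminating employers through a truncated moment problem. Lower bounds by moment matching come from Lepski et al. (1999) and Cai and Low (2011). The exponents $1-1/r$ are those of $r$-fold collisions (Raskhodnikova et al., 2009), and the first jump is of the kind studied by Ingster and Suslina (2003). Goldwasser et al. (2021) develop the idea that verifying an untrusted analysis can be cheaper than repeating it. Selecting a set from simultaneous bounds on false discoveries follows Genovese and Wasserman (2006). To our knowledge, the exact optimal size of a valid list in this regime, its adaptive attainment and the power at the jumps are new.

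Section 2 sets up the problem. Section 3 presents the rule and the main theorems, and Section 4 gives examples. All proofs are in the supplementary material.

## 2 Basic setup

### 2.1 Notation, patient profiles, and two data sources

Let $Z\in\{1,\ldots,K\}$ be a patient's profile, such as a cell in a cross-classification of effect modifiers. Let $A\in\{0,1\}$ be the treatment and $Y\in[0,1]$ the outcome, with larger values preferred. The HTE is
$$\tau_k=\mathbb E\{Y(1)-Y(0)\mid Z=k\},$$
and profile $k$ *benefits* if $\tau_k>0$.

**Assumption 1 (RT validity).** The trial consists of $m$ independent copies of $(Z,A,Y)$. The enrollment probabilities $\omega_k=\mathbb P(Z=k)>0$ are known. Treatment is assigned by a fair coin, and $\mathbb E(Y\mid Z=k,A=1)-\mathbb E(Y\mid Z=k,A=0)=\tau_k$.

The variable $D=(2A-1)(2Y-1)$ then satisfies $|D|\le1$ and $\mathbb E(D\mid Z=k)=\tau_k$.

A separate RW study supplies a real score $W_k$ for each profile. The score will usually be an RW estimate of $\tau_k$. It can also encode the profile's entire RW record.

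For a law $H$ on $\mathbb R$, write
$$M_l(H)=\int t^l\,dH,\qquad \|H\|_l=\Big(\int|t|^l\,dH\Big)^{1/l},\qquad H^-=H\{(-\infty,0]\}.$$
Let $z_\alpha=\Phi^{-1}(1-\alpha)$, and let $a\ll b$ mean $a/b\to0$.

### 2.2 Honest lists of beneficiaries

A *rule* maps the trial data and the scores, possibly with randomization, to a list $\widehat S\subseteq\{1,\ldots,K\}$. Its false discovery proportion is
$$\mathrm{FDP}=\frac{\#\{k\in\widehat S:\tau_k\le0\}}{\max(|\widehat S|,1)}.$$
If the profiles are equally common in the target population, this is the fraction of listed patients whose profile does not benefit.

Fix $q,\alpha\in(0,1)$. A rule is *honest* if
$$\mathbb P(\mathrm{FDP}>q)\le\alpha \tag{1}$$
for every outcome distribution and every fixed score vector. Honesty thus presumes no relation between the scores and the effects.

### 2.3 A model for evaluating power

The next assumption is used only to compare honest rules.

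**Assumption 2 (Power model).** Let $K\to\infty$ and $\epsilon=\epsilon_K\downarrow0$.

(i) The outcome is binary, with $\mathbb P(Y=1\mid Z=k,A=a)=\nu_k+(a-\tfrac12)\tau_k$ and $\tau_k=\epsilon\theta_k$.

(ii) Before the trial is run, the triples $(W_k,\nu_k,\theta_k)$ are drawn independently from a fixed law $G$. Under $G$, $\theta$ is bounded, the baseline risk $\nu$ is bounded away from 0 and 1, and $\nu$ is independent of $\theta$ given $W$.

(iii) The numbers $K\omega_k$ are nonrandom and bounded away from 0 and $\infty$, and
$$\rho=m\epsilon^2/K\to0.$$

Let $F_w$ be the law of $\theta$ given $W=w$. It absorbs both the noise and the bias of the RW study. The quantity $\rho$ is the order of the trial's squared signal-to-noise ratio within one profile. The ratio $m/K$ is unrestricted, so most profiles may have no trial patients at all.

## 3 Trial-based certification

### 3.1 What finitely many moments reveal

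Let $\mathcal P_j$ be the set of polynomials $P$ of degree at most $2j$ with $P(t)\ge\mathbf 1(t\le0)$ for all real $t$. Let $c_P\ge0$ be the coefficient of $t^{2j}$. For $\Delta\ge0$, define
$$\pi_j(F,\Delta)=\inf_{P\in\mathcal P_j}\Big\{\int P\,dF+c_P\Delta\Big\},\qquad \pi_j(F)=\pi_j(F,0),\qquad \pi_\infty(F)=F^-.$$
The following facts belong to the classical theory of moments (Isii, 1962; Akhiezer, 1965). We prove them in the form needed here.

**Proposition 1.** *Let $F$ have compact support.*

*(a) $\pi_j(F)$ is the supremum of $H^-$ over laws $H$ with at most $2j+3$ atoms such that $M_l(H)=M_l(F)$ for $l\le2j+1$.*

*(b) For $j\ge1$ and $\Delta>0$, $\pi_j(F,\Delta)$ is the supremum of $H^-$ over laws $H$ with at most $2j+3$ atoms such that $M_l(H)=M_l(F)$ for $l<2j$ and $0\le M_{2j}(H)-M_{2j}(F)\le\Delta$.*

*(c) $\pi_j(F)\downarrow\pi_\infty(F)$. If $\pi_\infty(F)<1$, then $\pi_j(F)=\pi_\infty(F)$ if and only if $F$ has at most $j$ nonzero support points.*

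Thus $\pi_j(F)$ is the largest share of non-beneficiaries compatible with $2j$ moments, and the next odd moment does not lower it. We have $\pi_0(F)=1$. If $F$ has mean $a$ and variance $v$, Cantelli's inequality gives
$$\pi_1(F,\Delta)=\begin{cases}(v+\Delta)/(a^2+v+\Delta),&a>0,\\ 1,&a\le0.\end{cases} \tag{2}$$

For $0\le j\le\infty$, define
$$\Pi_j=\max\Big\{\mathbb E\varphi(W):\ 0\le\varphi\le1,\ \ \mathbb E\big[\varphi(W)\{\pi_j(F_W)-q\}\big]\le0\Big\}. \tag{3}$$
The maximum is attained by admitting scores in increasing order of $\pi_j(F_w)$ for as long as the running average stays at most $q$. Hence
$$0=\Pi_0\le\Pi_1\le\cdots\le\Pi_\infty .$$
The value $\Pi_\infty$ is the fraction listed by an oracle that knows $G$ and needs to be valid only under $G$.

### 3.2 The certified list

**Step 1.** Rank the profiles by score, breaking ties at random. For each depth $d\ge0$ with $2^d\le K$, form $2^d$ blocks. The $i$th block contains the ranks in $((i-1)K2^{-d},\,iK2^{-d}]$.

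**Step 2.** Let $e_{k,l}$ be the sum of $D_{i_1}\cdots D_{i_l}$ over all sets of $l$ distinct trial patients with profile $k$, and put $e_{k,0}=1$. For each block $B$ and $1\le l\le m$, compute
$$\widehat M_{B,l}=\frac1{|B|}\binom ml^{-1}\sum_{k\in B}\frac{e_{k,l}}{\omega_k^{\,l}} .$$
This is unbiased for $M_l(H_B)$, where $H_B$ is the empirical law of $(\tau_k)_{k\in B}$.

**Step 3.** Put $\lambda=m\min_k\omega_k$ and $s_{B,l}=(l/\lambda)^{1/2}|B|^{-1/(2l)}$. For a block of depth $d$ and a law $H$ on $[-1,1]$, let
$$T_B(H)=\max_{1\le l\le m}\ \Big(\frac{\alpha}{l\,2^{2d+l+1}}\Big)^{1/2}\frac{|\widehat M_{B,l}-M_l(H)|}{s_{B,l}\,(s_{B,l}+\|H\|_l)^{l-1}} .$$
Bound the share of non-beneficiaries in $B$ by
$$\widehat\pi_B=\sup\{H^-:\ T_B(H)\le1+\inf T_B\}.$$
The constraint set is convex, and the term $\inf T_B$ keeps it nonempty.

**Step 4.** Let $\widehat S_{\rm cert}$ be a largest union of blocks of a common depth, possibly empty, whose blocks satisfy $\sum_B|B|(\widehat\pi_B-q)\le0$.

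The rule does not use $G$ or $\epsilon$, and no number of moments has to be chosen.

**Theorem 1.** *Under Assumption 1, $\widehat S_{\rm cert}$ is honest for every $m$ and $K$.*

### 3.3 Asymptotic optimality

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Fix an integer $j\ge0$ and $\delta>0$.*

*(a) If $K\rho^{2j}\to\infty$ and $q\ne\operatorname{ess\,inf}\pi_j(F_W)$, then*
$$\mathbb P\big(|\widehat S_{\rm cert}|/K\ge\Pi_j-\delta\big)\to1 .$$

*(b) If $K\rho^{2j+2}\to0$, then every sequence of honest rules, even one that depends on $G$ and $\epsilon$, satisfies*
$$\limsup\ \mathbb P\big(|\widehat S|/K>\Pi_j+\delta\big)\le\alpha .$$

*Part (a) also holds for $j=\infty$, with the rate condition read as $K\rho^r\to\infty$ for every fixed $r$. Part (b) holds for $j=\infty$ with no rate condition.*

The probability $\alpha$ in part (b) is available for free, since a rule may list everyone with that probability. The theorem therefore gives the following staircase.

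| Trial information $m\epsilon^2$ | Optimal certified fraction |
|---|---|
| $m\epsilon^2\ll K^{1/2}$ | $0$ |
| $K^{1/2}\ll m\epsilon^2\ll K^{3/4}$ | $\Pi_1$ |
| $K^{3/4}\ll m\epsilon^2\ll K^{5/6}$ | $\Pi_2$ |
| $K^{1-1/(2j)}\ll m\epsilon^2\ll K^{1-1/(2j+2)}$ | $\Pi_j$ |
| $m\epsilon^2=K^{1-o(1)}$ and $m\epsilon^2\ll K$ | $\Pi_\infty$ |

Within a row, even a polynomial increase in the trial size does not increase the limiting fraction. The next result determines when the staircase reaches the oracle.

**Corollary 1.** *Let $G$ be as in Assumption 2, with $\mathbb P(\theta\le0)>q$ and $\mathbb P\{\pi_\infty(F_W)<q\}>0$.*

*(a) If $F_W$ has at most $J$ nonzero support points almost surely, then $\Pi_J=\Pi_\infty$. If it has exactly $J$ almost surely, then also $\Pi_{J-1}<\Pi_\infty$.*

*(b) Suppose $F_w$ has a density $f_w$ with $\mathbb E\sup_tf_W(t)<\infty$, and that $\inf_{|t|\le a}f_W(t)>0$ almost surely for some $a>0$. Then there are constants $0<c<C$ such that, for all large $j$,*
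$$c/j\le\Pi_\infty-\Pi_j\le C/j .$$

If each score leaves exactly $J$ nonzero effect sizes possible, the threshold for matching the oracle is thus $m\epsilon^2\asymp K^{1-1/(2J)}$. In case (b) there are infinitely many jumps, and coming within a small $\delta$ of the oracle takes $m\epsilon^2=K^{1-\Theta(\delta)}$.

**Remark 1 (Trial-only and weighted analyses).** Taking $W$ constant in Theorem 2(b) covers trial-only rules when $\nu$ is independent of $\theta$. If $\mathbb P(\theta\le0)>q$, their certified fraction is zero throughout $m\epsilon^2\ll K$. The Benjamini–Hochberg procedure, applied to within-profile p-values with any RW-based weights averaging one, also lists only $o_{\mathbb P}(K)$ profiles. See Section S3.4.

**Remark 2 (False discovery rate).** The same heights arise if (1) is replaced by $\mathbb E(\mathrm{FDP})\le q$. Under the conditions of Theorem 2(a), some such rule lists a fraction $\Pi_j-\delta$ with probability tending to one. Under those of Theorem 2(b), none exceeds $\Pi_j+\delta$ with probability tending to one. See Section S3.4.

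### 3.4 Power and sample size at a jump

Suppose the RW study has already proposed a list, and a trial is run to confirm it. We now let the $K$ profiles be those on the list. A sequence of tests is *asymptotically honest* if it confirms with probability at most $\alpha+o(1)$, uniformly over all score vectors and all binary outcome distributions with more than $qK$ non-beneficiaries. Define
$$\Lambda_j=\inf\Big[\{\mathbb E\Delta(W)^2\}^{1/2}:\ \Delta\ge0,\ \ \mathbb E\,\pi_j\{F_W,\Delta(W)\}\ge q\Big].$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold with $\omega_k=1/K$ and $\nu\equiv1/2$. Let $j\ge1$ satisfy*
$$\mathbb E\pi_j(F_W)<q<\mathbb E\pi_{j-1}(F_W),$$
*and let $K\rho^{2j}/(2j)!\to\kappa^2$ with $0<\kappa<\infty$. Then $0<\Lambda_j<\infty$, and the largest limiting power of an asymptotically honest test is*
$$\Phi(\kappa\Lambda_j-z_\alpha).$$
*It is attained by a test that uses $G$ and $\epsilon$ as planning values.*

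The level of this test does not depend on the planning values being correct. For power $1-\beta>\alpha$, the asymptotically necessary and sufficient trial size is
$$m\sim\frac{K^{1-1/(2j)}}{\epsilon^2}\,\{(2j)!\}^{1/(2j)}\Big(\frac{z_\alpha+z_\beta}{\Lambda_j}\Big)^{1/j}. \tag{4}$$

## 4 Illustrations

**Example 1 (A large but biased RW study).** Let $\theta=g(W)$ for an unknown measurable function $g$, and let $p=\mathbb P(\theta>0)\in(0,1-q)$. The bias may shift the effects, rescale them or reverse their signs. Then $\Pi_1=\Pi_\infty=p/(1-q)$. Once $m\epsilon^2\gg K^{1/2}$, with probability at least $1-\alpha-o(1)$ the certified list has $\mathrm{FDP}\le q$ and contains all but $o(K)$ of the beneficiaries.

**Example 2 (Benefit or harm).** Let $W$ be uniform on $(0,1)$, and let $\theta=-1$ with probability $W$ and $\theta=1$ otherwise. Then $\pi_2(F_w)=w$, while (2) gives $\pi_1(F_w)=4w(1-w)$ for $w<1/2$. For $q=0.1$, the certified fraction is zero below $K^{1/2}$. It is $\frac34\{1-(1-4q/3)^{1/2}\}\approx0.052$ between $K^{1/2}$ and $K^{3/4}$, and $2q=0.2$ above $K^{3/4}$.

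**Example 3 (An unbiased but noisy RW study).** Let $\theta$ be uniform on $[-1,1]$, let $W$ equal $\theta$ plus independent centered normal noise, and let $q<1/2$. Corollary 1(b) applies. No trial with $m\epsilon^2\le K^\gamma$ for a fixed $\gamma<1$ can match the oracle, although the RW estimates have no bias.

**Example 4 (A common effect).** If $\theta\equiv1$ on the proposed list, then (2) and Jensen's inequality give $\Lambda_1=q/(1-q)$. Formula (4) becomes
$$m\sim(2K)^{1/2}(z_\alpha+z_\beta)\,\frac{1-q}{q\,\epsilon^2}.$$

## 5 Concluding remarks

Examples 1 and 3 show that unbiasedness of the RW estimates is neither necessary nor sufficient for reaching the oracle at the first step. What matters is how much uncertainty about the effect remains once the RW score is known. Each even moment of that remaining distribution becomes visible to the trial at its own sample size.

The guarantee concerns the proportion of errors in a list. It does not validate any single profile, and it concerns profile averages rather than individual effects. The constants in Step 3 are conservative, and optimality is asymptotic in $K$. We have not treated unknown enrollment probabilities, continuous profiles, or the best data-dependent list exactly at a jump.

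# Supplementary material

Throughout, $C$ denotes a finite constant that may change from line to line and does not depend on $K$.

## S1 Technical details for the moment problem

### S1.1 Proof of Proposition 1

*Laws with few atoms.* Suppose $F$ has $J\le j$ nonzero support points. We show that $\pi_j(F)=F^-$. If none of these points is positive, take $P\equiv1$.

Otherwise, take the polynomial $P$ of degree at most $2J$ with $P(0)=1$, and with $P(t)=\mathbf 1(t\le0)$ and $P'(t)=0$ at each of the $J$ points. These points and 0 bound $J$ gaps. Rolle's theorem gives a zero of $P'$ in every gap except the one immediately to the right of 0. We have found $2J-1$ zeros of $P'$, so they are simple and there are no others. Since $P$ decreases across the exceptional gap, its local minima are exactly the $J$ points. Hence $P\in\mathcal P_j$ and $\int P\,dF=F^-$.

*Duality.* Let $\mathcal M_r$ be the convex hull of $\{(t,\ldots,t^r):t\in\mathbb R\}$. For $x\in\mathcal M_r$, let $V(x)$ be the supremum of $H^-$ over finitely supported laws with moment vector $x$. By Carathéodory's theorem, $r+2$ atoms suffice.

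The function $V$ is concave. At an interior point $x$ it has an affine majorant $\ell$ with $\ell(x)=V(x)$. The polynomial $P(t)=\ell(t,\ldots,t^r)$ then dominates $\mathbf 1(t\le0)$, and in particular has even degree. By separation, $x$ is interior whenever every nonzero nonnegative polynomial of degree at most $r$ becomes positive on replacing $t^l$ by $x_l$.

*Parts (a) and (b).* In both parts the supremum is at most the infimum, since $H^-\le\int P\,dH$.

For (a), if $F$ has at most $j$ support points, take $H=F$. Otherwise its moment vector is interior to $\mathcal M_{2j+1}$, because a nonzero nonnegative polynomial of degree at most $2j+1$ has at most $j$ distinct real zeros. The supporting polynomial belongs to $\mathcal P_j$. It gives equality and attains the infimum.

For (b), if $F$ has at most $j-1$ support points, then $\pi_j(F,\Delta)\le\pi_{j-1}(F)=F^-$, and we take $H=F$. Otherwise $\int P\,dF+c_P\Delta>0$ for every nonzero nonnegative $P$ of degree at most $2j$. So $(M_1(F),\ldots,M_{2j-1}(F),M_{2j}(F)+\Delta)$ is interior to $\mathcal M_{2j}$, and the supporting polynomial again gives equality.

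*Part (c).* Monotonicity is clear. By (a), choose $H_j$ matching $2j+1$ moments of $F$ with $H_j^-\ge\pi_j(F)-1/j$. A compactly supported law is determined by its moments, so $H_j\to F$ weakly. Since $(-\infty,0]$ is closed, $\limsup H_j^-\le F^-$.

It remains to prove the "only if" statement. Suppose $\pi_j(F)=F^-<1$ and $F$ has more than $j$ support points. A minimizing $P$ exists and equals $\mathbf 1(t\le0)$ almost everywhere under $F$. It is nonconstant, and every nonzero support point is one of its local minima. A nonconstant polynomial of degree at most $2j$ has at most $j$ local minima. ∎

### S1.2 Measurable versions

**Lemma S1.** *Fix $j$ and $\eta>0$. There are $R<\infty$ and a measurable family of laws $H_w$ on $[-R,R]$ such that $M_l(H_W)=M_l(F_W)$ almost surely for $l\le2j+1$, and $\mathbb E|\pi_j(F_W)-H_W^-|\le\eta$. The same holds with $\pi_j\{F_W,\Delta(W)\}$ and the moment constraints of Proposition 1(b), for any positive measurable $\Delta$.*

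*Proof.* Parametrize a law by $2j+3$ atoms and weights. Consider the pairs $(w,H)$ that satisfy the moment constraints and come within $\eta/2$ of the supremum. They form a Borel set with nonempty sections. By the Jankov–von Neumann theorem, such a set has a universally measurable selector, which agrees almost surely with a Borel one. Choose $R$ so that $|\theta|\le R$ and the selected law has an atom outside $[-R,R]$ with probability at most $\eta/2$. On that event use $F_w$ instead. ∎

## S2 Proof of Theorem 1

Condition on the blocks. The estimator $\widehat M_{B,l}$ is a U-statistic with kernel
$$|B|^{-1}\sum_{k\in B}\prod_{i=1}^l\{D_i\mathbf 1(Z_i=k)/\omega_k\}$$
and mean $M_l(H_B)$. The conditional mean of the kernel given $c\ge1$ of its arguments has second moment at most $|B|^{-2}\sum_{k\in B}\tau_k^{2l-2c}\omega_k^{-c}$. Two random $l$-subsets of the patients share exactly $c$ members with probability at most $\binom lc(l/m)^c$. Hoeffding's variance formula therefore gives
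$$\operatorname{var}(\widehat M_{B,l})\le\frac1{|B|^2}\sum_{k\in B}\{(\tau_k^2+l/\lambda)^l-\tau_k^{2l}\}\le\frac{l^2}{\lambda|B|^2}\sum_{k\in B}\{|\tau_k|+(l/\lambda)^{1/2}\}^{2l-2}.$$

Let $l\ge2$. By Minkowski's inequality, and because the $\ell_{2l-2}$ norm of a vector is at most its $\ell_l$ norm, the $(2l-2)$th root of the last sum is at most
$$|B|^{1/l}\|H_B\|_l+|B|^{1/(2l-2)}(l/\lambda)^{1/2}\le|B|^{(2l-1)/\{2l(l-1)\}}(\|H_B\|_l+s_{B,l}).$$
Hence
$$\operatorname{var}(\widehat M_{B,l})\le l\,s_{B,l}^2(s_{B,l}+\|H_B\|_l)^{2l-2},$$
and this bound is immediate for $l=1$. Chebyshev's inequality and a sum over $l$ give
$$\mathbb P\{T_B(H_B)>x\}\le\alpha\,2^{-2d-1}x^{-2}. \tag{S1}$$

Set $x=1$ and sum over the $2^d$ blocks of each depth. With probability at least $1-\alpha$, we have $H_B^-\le\widehat\pi_B$ for every block. On that event the list contains at most $\sum_B|B|\widehat\pi_B\le q|\widehat S_{\rm cert}|$ non-beneficiaries. ∎

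## S3 Technical details for the staircase

### S3.1 Proof of Theorem 2(a)

There is nothing to prove if $\Pi_j=0$. Assume first that $1\le j<\infty$. The condition on $q$ then implies $\mathbb P\{\pi_j(F_W)<q\}>0$.

Let $U_k$ be the randomized probability integral transform of $W_k$. The $U_k$ are independent and uniform, and their order is that of Step 1. The score is almost surely a function $w(U_k)$, and $\theta_k$ given $U_k=u$ has law $F_{w(u)}$.

*One block.* Fix a dyadic interval $I$. Let $B$ be the corresponding block and $F^I$ the law of $\theta$ given $U\in I$. The block differs from $\{k:U_k\in I\}$ by $o_{\mathbb P}(K)$ profiles. Since $\theta$ is bounded, $\epsilon^{-l}M_l(H_B)\to M_l(F^I)$ in probability.

For $l\le2j$,
$$s_{B,l}/\epsilon=O\{(K\rho^l)^{-1/(2l)}\}\to0 .$$
By (S1), $1+\inf T_B\le1+T_B(H_B)=O_{\mathbb P}(1)$. Therefore, uniformly over the laws $H$ that define $\widehat\pi_B$,
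$$|\epsilon^{-l}M_l(H)-M_l(F^I)|\le o_{\mathbb P}(1)\,(1+\|H\|_l/\epsilon)^{l-1},\qquad l\le2j. \tag{S2}$$
Because $M_{2j}(H)=\|H\|_{2j}^{2j}$, the case $l=2j$ forces $\|H\|_{2j}/\epsilon=O_{\mathbb P}(1)$ uniformly. Every right side in (S2) is then $o_{\mathbb P}(1)$. For any fixed $P\in\mathcal P_j$,
$$H^-\le\int P(t/\epsilon)\,dH=\int P\,dF^I+o_{\mathbb P}(1),$$
and so
$$\widehat\pi_B\le\pi_j(F^I)+o_{\mathbb P}(1). \tag{S3}$$

*Choice of blocks.* Mix a maximizer of (3) with a small multiple of $\mathbf 1\{\pi_j(F_w)<q\}$. This gives $\varphi$ with $\mathbb E\varphi>\Pi_j-\delta$ and strict inequality in the constraint. Replace $\varphi$ by a set $E\subseteq[0,1]$ of measure $\mathbb E\varphi$ on which $\pi_j(F_{w(u)})$ is smallest. Then
$$|E|>\Pi_j-\delta,\qquad\int_E\{\pi_j(F_{w(u)})-q\}\,du<0. \tag{S4}$$
Both inequalities are strict, so we may take $E$ to be a finite union of dyadic intervals.

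Let $I_d(u)$ be the dyadic interval of depth $d$ containing $u$. By martingale convergence, the moments of $F^{I_d(u)}$ tend to those of $F_{w(u)}$ for almost every $u$. As an infimum of affine functions, $\pi_j$ is upper semicontinuous in the moments. It is also bounded, so Fatou's lemma gives
$$\int_E\{\pi_j(F^{I_d(u)})-q\}\,du<0$$
for some fixed large $d$. By (S3), the depth-$d$ blocks corresponding to $E$ satisfy the constraint in Step 4 with probability tending to one. This proves the claim.

For $j=\infty$, obtain (S4) in the same way. By Proposition 1(c), its second inequality also holds for some finite index, to which the argument above applies. ∎

### S3.2 Proof of Theorem 2(b)

Consider a profile with $n$ trial patients, and condition on their treatments and on $\nu$. Let $p_t$ be the joint probability function of their outcomes when $\theta=t$, and put $p_H=\int p_t\,dH$.

**Lemma S2.** *Let $F$ and $H$ be laws on $[-R,R]$ whose moments of order less than $r$ agree, where $r\ge1$. For small $\epsilon$,*
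$$\chi^2(p_H\,\|\,p_F)\le\sum_{l\ge r}\binom nl(C\epsilon^2)^l .$$
*When $n$ is the number of trial patients with profile $k$, the right side has expectation $O(\rho^r)$, uniformly in $k$.*

*Proof.* Jensen's inequality gives $1/p_F\le\int p_{t'}^{-1}\,dF(t')$. It therefore suffices to bound $\sum(p_H-p_F)^2/p_{t'}$ for each $t'\in[-R,R]$.

Let $\mu_i$ be the success probability of patient $i$ under $t'$. Then
$$\frac{p_t}{p_{t'}}=\prod_{i=1}^n\{1+\epsilon(t-t')\xi_i\},\qquad \xi_i=\frac{(A_i-\frac12)(Y_i-\mu_i)}{\mu_i(1-\mu_i)} .$$
Under $p_{t'}$, the $\xi_i$ are independent and centered, with bounded variances. Expand the product and integrate against $H-F$. The terms of degree less than $r$ vanish, and the others are orthogonal. This proves the bound. The last claim follows from $\mathbb E\binom nl\le(m\omega_k)^l/l!$. ∎

*A dual bound.* The functions $\varphi$ in (3) form a weak-star compact convex set, so the minimax theorem gives
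$$\Pi_j=\inf_{\zeta>0}\mathbb E\big[1-\zeta\{\pi_j(F_W)-q\}\big]_+ .$$
Choose $\zeta$ that comes within $\delta/4$ of the infimum. Take $H_w$ from Lemma S1 with $\eta=\delta/(4\zeta)$. If $j=\infty$, take $H_w=F_w$. Put $h_k=H_{W_k}^-$. By the law of large numbers, simultaneously for all lists $S$,
$$|S|-\zeta\sum_{k\in S}(h_k-q)\le\sum_{k=1}^K\{1-\zeta(h_k-q)\}_+\le K(\Pi_j+\delta/2)+o_{\mathbb P}(K). \tag{S5}$$

*An indistinguishable model.* Let $\mathbb Q$ be the model of Assumption 2 with $F_w$ replaced by $H_w$. The variables $(W_k,\nu_k)$ and $(Z_i,A_i)$ have the same law under $\mathbb P$ and $\mathbb Q$, so (S5) also holds under $\mathbb Q$. Given these variables, the profiles are independent.

For finite $j$, apply Lemma S2 with $r=2j+2$ and use $\mathrm{KL}\le\chi^2$. The Kullback–Leibler divergence between the two laws of the data is $O(K\rho^{2j+2})\to0$, so their total variation distance tends to zero. For $j=\infty$ the two laws coincide.

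*False discoveries under $\mathbb Q$.* Condition on the data, all the $\nu_k$ and the rule's randomization. The $\theta_k$ are conditionally independent. Let $\tilde h_k$ be the conditional probability that $\theta_k\le0$. Then
$$\sum_{k\in\widehat S}\{\mathbf 1(\theta_k\le0)-\tilde h_k\}$$
has mean zero and variance at most $K$. Bayes' formula and Lemma S2 with $r=1$ give
$$\mathbb E_{\mathbb Q}|\tilde h_k-h_k|\le\mathbb E\sup_{|t|\le R}\|p_t-p_{H_{W_k}}\|_1=O(\rho^{1/2}).$$
The number of false discoveries is therefore $\sum_{k\in\widehat S}h_k+o_{\mathbb Q}(K)$. Together with (S5), this yields
$$\mathbb Q\Big\{|\widehat S|/K>\Pi_j+\delta,\ \ \mathrm{FDP}<q+\frac{\delta}{3\zeta}\Big\}\to0. \tag{S6}$$

Honesty, applied conditionally on all the triples, gives $\mathbb Q(\mathrm{FDP}>q)\le\alpha$. Hence $\mathbb Q(|\widehat S|/K>\Pi_j+\delta)\le\alpha+o(1)$. The total variation bound transfers this to $\mathbb P$. ∎

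### S3.3 Proof of Corollary 1

Write $\pi_j$ for $\pi_j(F_W)$, and let $\varphi_j$ maximize (3). The hypotheses give $0<\Pi_\infty<1$. Put $t_j=\mathbb E\{\varphi_j(\pi_j-\pi_\infty)\}$. The function $\varphi_j+t_j(1-\varphi_j)$ is feasible for $\Pi_\infty$, so
$$\Pi_\infty-\Pi_j\ge t_j(1-\Pi_\infty). \tag{S7}$$

(a) The first claim follows from Proposition 1(c). For the second, we may assume $\Pi_{J-1}>0$. Feasibility forces $\varphi_{J-1}$ to put positive mass on $\{\pi_\infty<1\}$, where $\pi_{J-1}>\pi_\infty$. Thus $t_{J-1}>0$, and (S7) applies.

(b) Let $b(w)=\inf_{|t|\le a}f_w(t)$. Then $F_w$ contains a uniform component on $[-a,a]$ of mass $2ab(w)$. Replace this component by its Gauss–Legendre quadrature with an odd number $n\in\{j+1,j+2\}$ of nodes. This preserves the first $2j+1$ moments. The quadrature is symmetric, and its node at 0 carries at least a fraction $1/n$ of its mass. Hence
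$$\pi_j-\pi_\infty\ge a\,b(W)/(j+2).$$
If $\Pi_j\ge\Pi_\infty/2$, then $\mathbb E\{\varphi_jb(W)\}$ is bounded below uniformly in $j$, because $b(W)>0$ almost surely. The lower bound then follows from (S7). If $\Pi_j<\Pi_\infty/2$, it is trivial.

For the upper bound we use the Chebyshev–Markov–Stieltjes inequality (Akhiezer, 1965, Section 2.5). It states that if $F$ has infinite support and $H$ shares its first $2j$ moments, then
$$|H^--F^-|\le\min\Big\{\int Q^2\,dF:\ \deg Q\le j,\ Q(0)=1\Big\}.$$
For the weight $(1-t^2/R^2)^{-1/2}\ge1$ on $[-R,R]$, expansion in Chebyshev polynomials shows that this minimum is $O(R/j)$. Therefore $\mathbb E(\pi_j-\pi_\infty)\le C/j$. The function $(1-t)\varphi_\infty+t\mathbf 1(\pi_\infty<q)$ is feasible for $\Pi_j$ once $t\,\mathbb E(q-\pi_\infty)_+\ge C/j$. Its mean is at least $\Pi_\infty-t$, which proves the upper bound. ∎

### S3.4 Details for Remarks 1 and 2

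For Remark 1, let $\mathsf p_k$ be computed from the patients with profile $k$, and be valid at $\tau_k=0$ given the allocation. Let the weights $v_k\ge0$ be functions of the scores with $\sum_kv_k=K$. Lemma S2 with $r=1$ and conditional independence give
$$K^{-1}\#\{k:\mathsf p_k\le qv_kt\}\le qt+o_{\mathbb P}(1)$$
for each fixed $t$. By monotonicity this holds uniformly on $[0,1]$. The fraction $\hat t$ listed by the weighted procedure thus satisfies $\hat t\le q\hat t+o_{\mathbb P}(1)$, so $\hat t\to0$ in probability.

For Remark 2, run the rule with $(q-\alpha,\alpha)$ in place of $(q,\alpha)$. Then $\mathbb E(\mathrm{FDP})\le q$, and the strict inequalities (S4) persist when $\alpha$ is small. Conversely, (S6) and $\mathbb E_{\mathbb Q}(\mathrm{FDP})\le q$ bound the limiting probability of exceeding $\Pi_j+\delta$ by $q/\{q+\delta/(3\zeta)\}<1$.

## S4 Proof of Theorem 3

Put $r=2j$ and $\lambda=m/K$, so that $\rho=\lambda\epsilon^2$. A Poisson variable with mean $m+m^{2/3}$ exceeds $m$ with probability tending to one, and one with mean $m-m^{2/3}$ is below $m$ with probability tending to one. Neither change affects $\kappa$. In both directions we may therefore assume that the profile sizes are independent Poisson variables with mean $\lambda$.

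### S4.1 The extremal problem

Let $V_w(\Delta)=\pi_j(F_w,\Delta)$. This function takes values in $[0,1]$. It is concave, nondecreasing and upper semicontinuous on $[0,\infty)$, and hence continuous.

Its limit at infinity is $\pi_{j-1}(F_w)$. Indeed, $\mathcal P_{j-1}\subset\mathcal P_j$ gives $V_w\le\pi_{j-1}(F_w)$. Conversely, any $H$ from Proposition 1(a) with index $j-1$ has $H^-\le V_w(\Delta)$ once $\Delta\ge M_r(H)-M_r(F_w)$.

For $x>0$, let $\Delta_x(w)\le(2x)^{1/2}$ be the unique maximizer of $V_w(\Delta)-\Delta^2/(2x)$. It is continuous in $x$. As $x$ runs from 0 to $\infty$, $\mathbb EV_W(\Delta_x)$ moves continuously from $\mathbb E\pi_j(F_W)$ to $\mathbb E\pi_{j-1}(F_W)$. Fix $x$ at which it equals $q$. The maximizing property shows that $\Lambda_j^2=\mathbb E\Delta_x^2$, which is positive and finite.

We claim that
$$\inf_{P\in\mathcal P_j}\Big\{\int P\,dF_w+\frac{xc_P^2}2\Big\}=V_w(\Delta_x)-\frac{\Delta_x^2}{2x}. \tag{S8}$$
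The inequality $\ge$ follows from $c\Delta\le xc^2/2+\Delta^2/(2x)$. For the reverse, let $(b_*,c_*)$ minimize $b+xc^2/2$ over the closure of the convex set $\{(\int P\,dF_w,c_P):P\in\mathcal P_j\}\subseteq[0,\infty)^2$. The first-order condition gives $V_w(xc_*)=b_*+xc_*^2$. So the choice $\Delta=xc_*$ achieves the left side of (S8).

Fix $0<\Lambda<\Lambda_j$. Take a dense sequence in $\mathcal P_j$ whose members have $c_P>0$. Let $P_w$ be the best of its first $L$ members for the criterion in (S8), and write $c(w)=c_{P_w}$. By monotone convergence, for large $L$,
$$\mathbb EP_W(\theta)+\frac x2\,\mathbb Ec(W)^2\le q-\frac{\Lambda^2}{2x}.$$
The arithmetic–geometric mean inequality then gives
$$q-\mathbb EP_W(\theta)\ge\Lambda\,\{\mathbb Ec(W)^2\}^{1/2}. \tag{S9}$$

### S4.2 An optimal test

Write $P_w(t)=\sum_{l=0}^ra_l(w)t^l$. Define
$$\widehat\Psi=\frac1K\sum_{k=1}^K\sum_{l=0}^r\frac{a_l(W_k)\,l!\,e_{k,l}}{(\lambda\epsilon)^l},\qquad\widehat\sigma^2=\frac{r!}{K^2\rho^r}\sum_{k=1}^Kc(W_k)^2 .$$
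The test confirms the list if $\widehat\Psi\le q-z_\alpha\widehat\sigma$. Only finitely many polynomials occur, so $\widehat\sigma$ is bounded away from 0 and $\infty$.

Fix any scores and any binary outcome distribution. Put $\theta_k=\tau_k/\epsilon$, which need not be bounded, and $\Psi=K^{-1}\sum_kP_{W_k}(\theta_k)$. Define $g_{k,l}$ by
$$\Gamma_k(u)=e^{-\lambda\tau_ku}\prod_{i:Z_i=k}(1+uD_i)=\sum_{l\ge0}g_{k,l}u^l .$$
Since $D_i^2=1$, the Poisson generating function gives $\mathbb E\{\Gamma_k(u)\Gamma_k(v)\}=e^{\lambda uv}$. The $g_{k,l}$ are therefore orthogonal, with $g_{k,0}=1$ and $\mathbb Eg_{k,l}^2=\lambda^l/l!$. Comparing coefficients gives
$$\widehat\Psi=\Psi+\sum_{l=1}^rR_l,\qquad R_l=\frac1K\sum_k\frac{P_{W_k}^{(l)}(\theta_k)\,g_{k,l}}{(\lambda\epsilon)^l}.$$

*Lower-order terms.* Each $P_w$ is nonnegative and has degree exactly $r$, so $|P_w^{(l)}|\le C(1+P_w)^{1-l/r}$. Hence
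$$\operatorname{var}(R_l)\le\frac C{K^2\rho^l}\sum_k\{1+P_{W_k}(\theta_k)\}^{2-2l/r}\le\begin{cases}C(K\rho^l)^{-1}(1+\Psi),&r/2\le l<r,\\ C(K^2\rho^r)^{-l/r}(1+\Psi)^2,&1\le l<r/2.\end{cases}$$
Both bounds are $o(1)(1+\Psi)^2$, uniformly.

*Leading term.* The variance of $R_r$ is exactly $\widehat\sigma^2$. Moreover,
$$\mathbb E\prod_{a=1}^4\Gamma_k(u_a)=\exp\Big\{\lambda\Big(\sum_{a<b}u_au_b+\tau_k\sum_{a<b<c}u_au_bu_c+u_1u_2u_3u_4\Big)\Big\}.$$
The coefficient of $(u_1u_2u_3u_4)^r$ involves only the powers $\lambda^r,\ldots,\lambda^{2r}$. So $\mathbb Eg_{k,r}^4\le C(\lambda^r+\lambda^{2r})$. The Lyapunov ratio is at most $C\{K^{-1}+(K\lambda^r)^{-1}\}$, which tends to zero because $K\lambda^r=K\rho^r\epsilon^{-2r}\to\infty$. Thus $R_r/\widehat\sigma$ is asymptotically standard normal, uniformly over scores and outcome distributions.

*Level and power.* We have shown that, uniformly,
$$\widehat\Psi=\Psi+R_r+o_{\mathbb P}(1)(1+\Psi).$$
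If more than $qK$ profiles do not benefit, then $\Psi>q$. In that case $\widehat\Psi\ge q+R_r-o_{\mathbb P}(1)$, so the test is asymptotically honest.

Under Assumption 2, $\Psi\to\mathbb EP_W(\theta)$ and $\widehat\sigma\to\{\mathbb Ec(W)^2\}^{1/2}/\kappa$ in probability. By (S9), the limiting power is at least $\Phi(\kappa\Lambda-z_\alpha)$. A diagonal sequence with $\Lambda\uparrow\Lambda_j$ attains $\Phi(\kappa\Lambda_j-z_\alpha)$.

### S4.3 No test does better

The function $\eta\mapsto\mathbb EV_W(\Delta_x+\eta)$ is concave. It equals $q$ at zero and has a limit above $q$, so it exceeds $q$ for every $\eta>0$. Fix $\eta>0$. Lemma S1 gives laws $H_w$ on a common bounded interval that match the moments of $F_w$ below order $r$ and satisfy
$$\mathbb EH_W^->q,\qquad0\le\Delta(w):=M_r(H_w)-M_r(F_w)\le\Delta_x(w)+\eta .$$
Let $\mathbb Q$ be the corresponding model. Under $\mathbb Q$, more than $qK$ profiles do not benefit with probability tending to one. An asymptotically honest test therefore confirms with $\mathbb Q$-probability at most $\alpha+o(1)$.

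Consider a profile with score $w$ and $n$ patients. Since $\nu=1/2$, its likelihood relative to independent fair signs $D_i$ is
$$L_F=\int\prod_{i=1}^n(1+\epsilon tD_i)\,dF_w=\sum_{l=0}^n\epsilon^lM_l(F_w)\,e_l ,$$
and $L_H$ is defined in the same way. Let $\|\cdot\|_p$ now denote the $L^p$ norm under fair signs, given $n$ and $w$. Bonami's (1970) inequality gives
$$\Big\|\sum_lb_le_l\Big\|_p^2\le\sum_l(p-1)^lb_l^2\binom nl\qquad(p\ge2),$$
with equality at $p=2$. Put $y=n\epsilon^2$ and $N=\epsilon^{2r}\binom nr$. Using $\binom n{r+i}\le\binom nrn^i/i!$, we obtain
$$\|L_H-L_F\|_2^2=N\{\Delta(w)^2+O(ye^{Cy})\},\qquad\|L_H-L_F\|_8^2\le CNe^{Cy},\qquad\|L_F-1\|_4^2\le Cye^{Cy}.$$
Jensen's inequality and independence of the signs also give $\|1/L_F\|_6\le e^{Cy}$.

Let $X=L_H/L_F-1$, which has mean zero under $\mathbb P$. Write $1/L_F=1+(1-L_F)/L_F$ and apply Hölder's inequality. Since $N\le y^r$,
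$$\mathbb E(X^2\mid n,w)=N\{\Delta(w)^2+O(y^{1/2}e^{Cy})\},$$
$$\mathbb E(X^4\mid n,w)\le\|L_H-L_F\|_8^4\,\|1/L_F\|_6^3\le CNy^re^{Cy}.$$

For a Poisson variable, $\mathbb E\{\binom nrf(n)\}=(\lambda^r/r!)\,\mathbb Ef(n+r)$. Also, $(n+r)\epsilon^2$ tends to zero in mean, and its exponential moment of any fixed order stays bounded. Therefore
$$K\,\mathbb EX^2\to\sigma^2:=\kappa^2\,\mathbb E\Delta(W)^2,\qquad K\,\mathbb EX^4\to0 .$$

By Lyapunov's theorem and a Taylor expansion, the log likelihood ratio $\sum_k\log(1+X_k)$ converges under $\mathbb P$ to $\mathcal N(-\sigma^2/2,\sigma^2)$. Le Cam's third lemma and the Neyman–Pearson lemma bound the limiting power by $\Phi(\sigma-z_\alpha)$. Finally, $\sigma\le\kappa(\Lambda_j+\eta)$, and $\eta>0$ was arbitrary. ∎
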